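# A Short Proof of the Propriety Theorem for Hierarchical Linear Mixed Models with Power Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Hobert and Casella (1996) gives necessary conditions and sufficient conditions for posterior propriety in the normal linear mixed model, with a full rank fixed effects design, a flat prior on the fixed effects, and power priors on the variance components. We give a short proof that treats all cases of the theorem at once. One fixed set of linearly independent design columns bounds the relevant determinant by a product, and the problem reduces to one-dimensional beta integrals. No eigenvalues, generalized inverses, or orderings of the variance components are needed. Necessity is proved for all data. Sufficiency is proved when the residual sum of squares is positive, an assumption that is tacit in the original proof and without which the assertion is false. A separate argument gives a necessary and sufficient condition for propriety in the same model for every data vector.

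KEYWORDS: Gram Determinant; Improper Prior; Posterior Propriety; Principal Minor; Variance Components.

## 1. INTRODUCTION

Variance components in Bayesian linear mixed models are commonly given improper priors of power form. These priors keep the full conditional densities in standard families, so a Gibbs sampler can often be run whether or not a posterior distribution exists. Hobert and Casella (1996) showed that the output need not reveal which is the case. Their Theorem 1 lets one check propriety in advance from the prior exponents and a single matrix rank.

The conditions are simple, but their proof is long. The exponential factor in the restricted likelihood is bounded by a differentiation argument and a limit involving generalized inverses. The determinant factor is bounded by an eigenvalue inequality from Marshall and Olkin (1979). The resulting lower bound depends on which variance component is largest, so three cases are considered, and in the last the parameter space is cut into $r!$ regions, where $r$ is the number of random factors.

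An example shows how the ordering can be avoided. Take the two-way crossed model

$$y_{jkl}=\beta+u_{1j}+u_{2k}+\epsilon_{jkl},\qquad j=1,\ldots,q_1,\quad k=1,\ldots,q_2, \tag{1.1}$$

with unequal cell counts and no empty cell. Let $\tau_1$ and $\tau_2$ be the ratios of the two effect variances to the error variance. The determinant in the restricted likelihood is a polynomial in $(\tau_1,\tau_2)$ with one positive term for each linearly independent set of centered indicator columns. If one column of each factor is deleted, the remaining columns are independent, and so is every subset of them. These subsets alone contribute at least a constant multiple of

$$(1+\tau_1)^{q_1-1}(1+\tau_2)^{q_2-1}. \tag{1.2}$$

This bound holds whichever ratio is larger, and it separates the variables.

The example raises two questions. 1. Does the same device prove the whole theorem? 2. Does the polynomial also decide the cases that the theorem leaves open? Both answers are yes. The first needs a positive residual sum of squares for the sufficiency assertions, and we show that this assumption cannot be dropped.

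The closest later work is that of Sun, Tsutakawa and He (2001), who extend the theorem to a family that includes inverted gamma priors and make the assumption on the residual sum of squares explicit. We rely on the statements of their result in Román and Hobert (2012) and Rubio (2014). As we recall it, their proof bounds the exponent by the residual sum of squares and again treats the determinant through eigenvalues; we have not rechecked this against the original. Román and Hobert (2012) obtain propriety from geometric ergodicity of the Gibbs sampler, but under additional conditions. They also remark that the exact set of priors giving proper posteriors was unknown.

Our preliminary Gaussian integration is standard, the two bounds on the exponent already appear in Hobert and Casella (1996), and the expansion of a determinant in principal minors is classical (Horn and Johnson 2013). The simplification comes from restricting that expansion to one fixed basis. A distinguished set of columns is also used by de la Cruz and Humeniy (2026), to study convergence rates under proper priors. Our answer to the second question is an instance of power counting for Euler–Mellin integrals (Nilsson and Passare 2013; Panzer 2023), which Karakuş and Eyüpoğlu (2026) apply to posterior moments in binary regression. It also uses the greedy algorithm (Edmonds 1971). None of these results is assumed in the proofs.

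Section 2 describes the model and states the two theorems. Section 3 gives two applications, and Section 4 is a brief discussion. The proofs are in the Appendix. The proof of the Hobert–Casella theorem is Section A.1, which is complete in itself.

## 2. HIERARCHICAL LINEAR MIXED MODELS

### 2.1 The Model

Let $y$ be an $n\times1$ data vector, $X$ a known $n\times p$ matrix of rank $p$, and $Z=(Z_1\ \cdots\ Z_r)$ a known $n\times q$ matrix. The block $Z_i$ has $q_i\ge1$ columns, which we call the columns of factor $i$. The hierarchy is

$$\begin{gathered}
y\mid\beta,u,\sigma_\epsilon^2\sim N_n(X\beta+Zu,\ \sigma_\epsilon^2I),\qquad
u\mid\sigma_1^2,\ldots,\sigma_r^2\sim N_q(0,D),\\
\pi(\beta,\sigma_\epsilon^2,\sigma_1^2,\ldots,\sigma_r^2)\propto(\sigma_\epsilon^2)^{-(b+1)}\prod_{i=1}^r(\sigma_i^2)^{-(a_i+1)},
\end{gathered}\tag{2.1}$$

where $D=\oplus_{i=1}^r\sigma_i^2I_{q_i}$ and $a_1,\ldots,a_r,b$ are known real numbers. Let $m(y)$ be the integral of the product of the three densities in (2.1) over $\beta$, $u$ and the variance components. The posterior is *proper* if $m(y)<\infty$.

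Write $P_X=I-X(X'X)^{-1}X'$, and put

$$t=\operatorname{rank}(P_XZ),\qquad \kappa=n+2\sum_{i=1}^ra_i+2b-p,\qquad \mathrm{SSE}=\min_u\|P_X(y-Zu)\|^2 .$$

Thus SSE is the residual sum of squares from the regression of $y$ on $(X\ Z)$. It is positive for almost every $y$ if $p+t<n$, and it is always zero if $p+t=n$.

### 2.2 Propriety Results

The first theorem involves the following conditions, each required for every $i$:

$$(i)\ \ a_i<0,\qquad (ii)\ \ q_i>q-t-2a_i,\qquad (ii')\ \ q_i>-2a_i,\qquad (iii)\ \ \kappa>0 .$$

**Theorem 1** (Hobert and Casella 1996). Consider model (2.1).

1. Suppose that $t=q$ or $r=1$. For every $y$, propriety implies (i), (ii) and (iii). If $\mathrm{SSE}>0$, these three conditions imply propriety.
2. Suppose that $t<q$ and $r>1$. For every $y$, propriety implies (i), (ii′) and (iii). If $\mathrm{SSE}>0$, then (i), (ii) and (iii) imply propriety.

The original statement does not mention SSE. Its proof needs $\mathrm{SSE}>0$ at the point where an upper bound is identified with an inverted gamma density in $\sigma_\epsilon^2$.

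Without this assumption the sufficiency assertion is false. Take $n\ge3$, $X$ a column of ones, $r=1$, $Z=I_n$, $a_1=-1/2$ and $b=0$. Then $q=n$ and $t=n-1$, so (i), (ii) and (iii) hold. With $u$ integrated out, the observations are iid $N(\beta,\sigma_1^2+\sigma_\epsilon^2)$. The likelihood is therefore bounded away from zero on the set where $|\beta|\le1$, $1\le\sigma_1^2\le2$ and $0<\sigma_\epsilon^2\le1$. This set has infinite prior mass, so the posterior is improper for every $y$.

The next theorem covers the case $\mathrm{SSE}=0$ and closes the gap between (ii) and (ii′). For $S\subseteq\{1,\ldots,r\}$, let $Z_S$ consist of the blocks $Z_i$ with $i\in S$, and let $t_S=\operatorname{rank}(P_XZ_S)$, with $t_\emptyset=0$. Set $\delta_S=1$ if $y$ is in the column space of $(X\ Z_S)$, and $\delta_S=0$ otherwise.

**Theorem 2.** For any $y$, the posterior of model (2.1) is proper if and only if $P_Xy\ne0$, conditions (i) and (iii) hold, and

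$$(iv)\qquad t_S+2\sum_{i\in S}a_i>\kappa\,\delta_S\qquad\text{for every nonempty }S\subseteq\{1,\ldots,r\}.$$

When $\mathrm{SSE}>0$, we have $P_Xy\neq0$ and every $\delta_S$ is zero. Condition (iv) then says that $-2\sum_{i\in S}a_i<t_S$ for every nonempty $S$.

## 3. APPLICATIONS

### 3.1 A Nested Design

Consider an overall mean, $k$ random classes, $\ell\ge2$ random subclasses within each class, and at least two observations in each subclass. Assume $\mathrm{SSE}>0$. Here $q_1=k$, $q_2=k\ell$ and $t=k\ell-1$. For $i=1$, condition (ii) reads $a_1>1/2$, which contradicts (i). Theorem 1 therefore certifies no prior for this design.

The ranks in Theorem 2 are $t_{\{1\}}=k-1$ and $t_{\{2\}}=t_{\{1,2\}}=k\ell-1$. Hence the posterior is proper exactly when (i) and (iii) hold and

$$-2a_1<k-1,\qquad -2(a_1+a_2)<k\ell-1. \tag{3.1}$$

For flat priors, $a_1=a_2=b=-1$, this happens if and only if $k\ge4$. The case $k=3$ satisfies the necessary conditions of Theorem 1, but its posterior is improper.

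### 3.2 An Animal Model with One Record per Animal

Suppose there is one random genetic effect and one record for each animal. Absorbing a square root of the positive definite relationship matrix into $Z$ gives model (2.1) with $r=1$ and $\operatorname{rank}(Z)=n$. Then $\mathrm{SSE}=0$, $t=n-p$ and $\delta_{\{1\}}=1$, so (iv) reduces to $b<0$.

Provided $P_Xy\ne0$, the posterior is thus proper if and only if

$$a_1<0,\qquad b<0,\qquad n-p+2a_1+2b>0. \tag{3.2}$$

Flat priors are allowed exactly when $n-p\ge5$, and the prior $1/\sigma_\epsilon^2$ is never allowed. Speckman and Sun (2003) give conditions of this kind for smoothing splines, where an exact fit is also available.

## 4. DISCUSSION

Condition (ii) has a direct meaning. A basis chosen from the columns of $P_XZ$ leaves out $q-t$ of them, so it keeps at least $q_i-(q-t)$ columns of factor $i$. Condition (ii) asks that this worst-case count exceed $-2a_i$. In the other direction, no independent set has more than $\min(q_i,t)$ columns of factor $i$. The two counts agree when $t=q$ or $r=1$, which is why the theorem is exact in those cases.

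Theorem 2 is exact for all designs, but as stated it requires $2^r-1$ rank calculations rather than one. Both theorems concern pure power priors. We have not treated the wider family of Sun et al. (2001).

## APPENDIX: THEOREM PROOFS

The letters $c$ and $C$ denote positive finite constants that do not depend on the variance components and may change from line to line. All integrands are nonnegative, so the order of integration is immaterial.

### A.1 Proof of Theorem 1

*Step 1: Reduction to the variance ratios.* Put $s=\sigma_\epsilon^2$, $\tau_i=\sigma_i^2/s$, $T=D/s$ and $G=Z'P_XZ$. Integrating $\beta$ out of the product of the two normal densities in (2.1) leaves

$$c\,s^{-(n-p+q)/2}\,|T|^{-1/2}e^{-R(u)/2s},\qquad\text{where}\quad R(u)=\|P_X(y-Zu)\|^2+u'T^{-1}u .$$

The function $R$ is quadratic in $u$ with matrix $G+T^{-1}$. Let $Q=\min_uR(u)$ and $\Delta=|T|\,|G+T^{-1}|=|I+TG|$, both of which depend on the variance components only through $\tau$. Integrating out $u$ leaves $c\,s^{-(n-p)/2}\Delta^{-1/2}e^{-Q/2s}$. In the new variables the prior is $s^{-b-\sum a_i-1}\prod\tau_i^{-a_i-1}\,ds\,d\tau$, so

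$$m(y)=c\int_{(0,\infty)^r}\left[\int_0^\infty s^{-\kappa/2-1}e^{-Q/2s}\,ds\right]\Delta^{-1/2}\prod_{i=1}^r\tau_i^{-a_i-1}\,d\tau. \tag{A.1}$$

The bracket equals $\Gamma(\kappa/2)(2/Q)^{\kappa/2}$ if $\kappa>0$ and $Q>0$, and is infinite otherwise. Moreover,

$$\mathrm{SSE}\le Q\le\|y\|^2,$$

as is seen by dropping the second term of $R$ and by taking $u=0$. Hence $m(y)<\infty$ implies (iii) and

$$H=\int_{(0,\infty)^r}\Delta^{-1/2}\prod_{i=1}^r\tau_i^{-a_i-1}\,d\tau<\infty, \tag{A.2}$$

and the converse holds when $\mathrm{SSE}>0$.

*Step 2: The determinant.* Since a determinant is linear in each row, $|I+TG|$ is the sum of the principal minors of $TG$. That is,

$$\Delta=\sum_{J\subseteq\{1,\ldots,q\}}|G_J|\prod_{j\in J}T_{jj}, \tag{A.3}$$

where $G_J$ is the principal submatrix indexed by $J$ and the empty set contributes 1. Now $|G_J|$ is the Gram determinant of the columns of $P_XZ$ indexed by $J$. It is positive if these columns are linearly independent, in which case we call $J$ *independent*, and it is zero otherwise.

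Fix one independent set $B$ of size $t$. It omits only $q-t$ columns, so it contains at least $q_i-(q-t)$ columns of factor $i$. Every subset of $B$ is independent, and keeping only these terms of (A.3) gives $\Delta\ge c\prod_{j\in B}(1+T_{jj})$. On the other hand, each nonzero term of (A.3) has degree at most $\min(q_i,t)$ in $\tau_i$. Therefore

$$c\prod_{i=1}^r(1+\tau_i)^{q_i-(q-t)}\ \le\ \Delta\ \le\ C\prod_{i=1}^r(1+\tau_i)^{\min(q_i,t)}. \tag{A.4}$$

*Step 3: Conclusion.* Substituting either bound of (A.4) into $H$ gives a product of $r$ positive integrals of the form

$$\int_0^\infty x^{-a_i-1}(1+x)^{-k/2}\,dx,$$

and such an integral is finite if and only if $0<-2a_i<k$.

Conditions (i) and (ii) say that $0<-2a_i<q_i-(q-t)$. By the left side of (A.4) they imply $H<\infty$, which with Step 1 proves sufficiency.

By the right side of (A.4), $H<\infty$ implies $0<-2a_i<\min(q_i,t)$, which gives (i) and (ii′). If $t=q$ or $r=1$, then $\min(q_i,t)=q_i-(q-t)$, and (ii) follows as well. With Step 1, this proves necessity. □

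### A.2 Proof of Theorem 2

If $\kappa\le0$, or if $P_Xy=0$ (so that $Q=0$), then $m(y)=\infty$ by (A.1). Assume therefore that $\kappa>0$ and $P_Xy\ne0$, so that $Q>0$ and $\delta_\emptyset=0$. With $x_i=\log\tau_i$, equation (A.1) becomes

$$m(y)=c\int_{\mathbb R^r}Q^{-\kappa/2}\,\Delta^{-1/2}\,e^{-\sum a_ix_i}\,dx. \tag{A.5}$$

For $v\ge0$, let $S(v)=\{i:x_i>v\}$. We show that, uniformly in $x$,

$$\log\Delta=\int_0^\infty t_{S(v)}\,dv+O(1),\qquad -\log Q=\int_0^\infty\delta_{S(v)}\,dv+O(1). \tag{A.6}$$

*The determinant.* By (A.3), $\log\Delta$ is within a constant of the maximum of $\sum_{j\in J}\log T_{jj}$ over independent sets $J$. For any such set,

$$\sum_{j\in J}\log T_{jj}\le\int_0^\infty\#\{j\in J:\log T_{jj}>v\}\,dv\le\int_0^\infty t_{S(v)}\,dv .$$

To obtain equality, scan the columns of $P_XZ$ that have $T_{jj}>1$ in nonincreasing order of $T_{jj}$, and keep each one that is outside the span of those already kept. For every $v\ge0$, the kept columns with $\log T_{jj}>v$ form a basis for the column space of $P_XZ_{S(v)}$. This proves the first estimate.

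*The quadratic form.* Let $L$ be the second integral in (A.6). The set $S(v)$ is a decreasing, right-continuous step function of $v$ that is eventually empty. Hence $\delta_{S(v)}=1$ exactly when $0\le v<L$.

If $L=0$, then $Q\le\|y\|^2=Ce^{-L}$. If $L>0$, the set $S=\{i:x_i\ge L\}$ equals $S(v)$ for $v$ just below $L$, so $\delta_S=1$. There is then a vector $u$, supported on the factors in $S$ and chosen once for each $S$, with $P_X(y-Zu)=0$. It gives $Q\le R(u)\le e^{-L}\|u\|^2$.

For the reverse bound, take $S=S(L)$. Since $\delta_S=0$, the distance $d_S$ from $y$ to the column space of $(X\ Z_S)$ is positive. Given any $u$, let $w$ be $u$ with the coordinates of the factors in $S$ set to zero. Because $\tau_i\le e^L$ for $i\notin S$, we have $\|w\|^2\le e^LR(u)$. Writing $\|Z\|$ for the operator norm,

$$d_S\le\|P_X(y-Z(u-w))\|\le\|P_X(y-Zu)\|+\|Z\|\,\|w\|\le(1+\|Z\|)\,e^{L/2}R(u)^{1/2}.$$

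Thus $Q\ge ce^{-L}$. There are finitely many sets $S$, so the constants are uniform, and (A.6) is proved.

*Integration.* Let $x_i^-=\max(-x_i,0)$ and $h(S)=t_S+2\sum_{i\in S}a_i-\kappa\delta_S$, so that $h(\emptyset)=0$. Since

$$\sum_ia_ix_i=\int_0^\infty\sum_{i\in S(v)}a_i\,dv-\sum_ia_ix_i^-,$$

the estimates (A.6) show that the integrand of (A.5) lies between two constant multiples of $e^{-\varphi(x)}$, where

$$\varphi(x)=-\sum_{i=1}^ra_ix_i^-+\frac12\int_0^\infty h(S(v))\,dv .$$

Suppose (i) and (iv) hold. Choose $\eta>0$ with $-a_i\ge\eta$ for all $i$ and $h(S)\ge2\eta|S|$ for all $S$. Then $\varphi(x)\ge\eta\sum|x_i|$, and $m(y)<\infty$.

Suppose instead that (i) or (iv) fails. If $a_i\ge0$, then $\varphi\le0$ on the negative $x_i$ axis. If $h(S)\le0$ for a nonempty $S$, then $\varphi\le0$ on the ray through the indicator vector of $S$. The function $\varphi$ is Lipschitz, because moving one coordinate by $\varepsilon$ changes $S(v)$ only for $v$ in an interval of length at most $\varepsilon$. In either case, $\varphi$ is therefore bounded above on the set of points within unit distance of a ray. That set has infinite volume, so $m(y)=\infty$. □
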